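# Nested symmetry-breaking constraints and linear-size spatial Branch-and-Bound trees for circle packing at a fixed gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how symmetry-breaking constraints affect the smallest spatial Branch-and-Bound tree for packing $n$ equal circles in a square. Branching is on coordinates, and the node bound may be anything between interval arithmetic and the convex hull of the quadratic terms. For a fixed relative gap $\varepsilon\le 1/10$, the smallest tree has $2^{\Theta(n)}$ leaves without symmetry breaking, and also under the mixed constraints recommended by Costa, Hansen and Liberti. Sorting one coordinate gives $2^{\Theta(\sqrt n)}$ leaves. We show that at most $4n$ inequalities of the form $x_i\le x_j$ or $y_i\le y_j$ bring the size down to $\Theta(n)$. No system of this form that keeps a labelling of every configuration achieves a smaller order. The same inequalities give $(2/\varepsilon)^{O(\sqrt n)}$ leaves for every $\varepsilon\in(0,1]$.

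*Keywords:* symmetry, narrowing, circle packing, spatial Branch-and-Bound, tree size, k-d tree

## 1. Introduction

Packing equal circles in a square is a standard test of methods for symmetric nonconvex programs [1, 2]. We study it in the following form.

> Point Packing in a Square (PPS). Given $n\ge2$, find the largest $d_n$ such that the unit square contains $n$ points with pairwise distances at least $d_n$.

The largest radius of $n$ equal circles packed in the unit square is $d_n/(2+2d_n)$. A relative gap $\varepsilon$ on the distance therefore gives a gap of at most $\varepsilon$ on the radius.

### 1.1. Exact methods and symmetry

Specialized Branch-and-Bound methods have solved instances with a few dozen circles [2, 3, 4]. General spatial Branch-and-Bound (sBB) codes stall at about ten [5]. The usual remedy is to adjoin Symmetry-Breaking Constraints (SBCs). These yield a *narrowing*, that is, a restriction of the problem which retains an optimum [6].

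Costa, Hansen and Liberti [1] compared three classes of SBCs, called weak, strong and mixed. Their experiments on small instances favoured the mixed class with parameter $L=2$. The strong class, which sorts the points by one coordinate, is still used in current work [7]. The geometry of linear systems that remove all permutation symmetry is studied in [8].

### 1.2. Tree size: what is known

The theory of SBCs for the PPS has concentrated on the root node. Anstreicher [9] conjectured the values of several linear and semidefinite relaxations, with and without SBCs. Khajavirad [5] proved these conjectures and analysed stronger relaxations. All of these bounds on $d_n^2$ stay above a positive constant, whereas $d_n^2=\Theta(1/n)$. The gap must therefore be closed by branching.

Tree size has long been studied in integer programming [10, 11]. For the PPS, gridding every coordinate gives $(n/\varepsilon)^{O(n)}$ leaves. We know of no published result on how much of this cost SBCs can remove, or on which SBCs are best for large $n$.

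### 1.3. Contents and contributions

We answer both questions at a fixed gap, for SBCs that compare coordinates. Sect. 2 defines the model. Sect. 3 introduces the *nested* SBCs and constructs small trees for them. Sect. 4 proves a matching lower bound, and Sect. 5 treats the classes of [1]. Table 1 collects the results.

| SBCs | leaves of the smallest tree | |
|---|---|---|
| none, weak, or mixed with fixed $L\ge 2$ | $2^{\Theta(n)}$ | Thm. 4 |
| mixed, any $L$ | $2^{\Omega(\sqrt n+n/L)}$ | Thm. 4 |
| strong | $2^{\Theta(\sqrt n)}$ | Thm. 4 |
| nested | $\Theta(n)$ | Thms. 1, 3 |
| any comparisons that keep a labelling of every configuration | $\Omega(n)$ | Thm. 3 |

Table 1: Tree sizes for a fixed gap $0<\varepsilon\le1/10$, with coordinate branching and any admissible bound (Sect. 2.2).

Theorem 1 also gives trees of size $2^{O(\sqrt n\log n)}$ when the gap is inverse polynomial in $n$. Theorem 2 extends the linear upper bound to other containers, norms and dimensions. These results concern the best choice of branchings, not the default rule of any solver.

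Several ingredients are borrowed. The nested SBCs say that the labelling is a k-d tree in the sense of Bentley [12]. Our count of the cells crossed by a line is the classical range searching estimate [13]. Recursion along separating strips is familiar from algorithms for disk graphs [14]. The exponential lower bounds use the Prover–Delayer argument of [15]. Anstreicher [9] used reflections to place a quarter of the points in a quarter of the square, and Lemma 1 obtains a similar effect at every scale.

## 2. The formulation and the algorithm

A *configuration* is a vector $p=(p_1,\dots,p_n)$ with $p_i=(x_i,y_i)\in[0,1]^2$. We call the indices *labels*. The formulation is

$$\max\{\alpha \;:\; \|p_i-p_j\|^2\ge\alpha\ \ \forall i<j,\quad p\in[0,1]^{2n}\}.\tag{1}$$

A square grid gives $d_n\ge n^{-1/2}$, and comparing areas gives $n\pi d_n^2/4\le(1+d_n)^2$. Hence

$$\frac1{\sqrt n}\le d_n\le\frac3{\sqrt n},\qquad d_n\le\frac{2+o(1)}{\sqrt{\pi n}}.\tag{2}$$

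### 2.1. Comparison systems

A *comparison system* $S$ is a set of constraints of the form $x_i\le x_j$ or $y_i\le y_j$. We write $K$ for the polytope of configurations satisfying $S$. The system is *sound* if every configuration has a relabelling in $K$. A sound system yields a narrowing of (1).

The classes of [1] are the following.

1. *Weak:* $x_1\le x_i$ for all $i$.
2. *Strong:* $x_1\le\dots\le x_n$.
3. *Mixed*, with parameter $L\le n/2$: the labels are divided into runs of $L$ consecutive labels, the last run being possibly shorter. Each run is sorted by $x$. The first labels of the runs, which we call *leaders*, are sorted by $y$.

For $L=1$ the mixed system is the strong one with the axes exchanged, so we assume $L\ge2$.

### 2.2. Node bounds

A node is a box $B\subseteq[0,1]^{2n}$. Let $R_i$ be the smallest axis-parallel rectangle containing $\{p_i:p\in B\cap K\}$. Standard range tightening computes it by propagating bounds along the comparisons. Label $i$ is *confined* to a rectangle $Q$ if $R_i\subseteq Q$.

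Define

$$\overline\beta(B)=\min_{i<j}\ \max_{u\in R_i,\,v\in R_j}\|u-v\|^2,\qquad \underline\beta(B)=\sup_\mu\ \min_{i<j}\ \mathbb E_\mu\|p_i-p_j\|^2,$$

where $\mu$ ranges over the probability distributions on $B\cap K$. Both values are $-\infty$ if $B\cap K=\emptyset$.

The first is the interval arithmetic bound. The second results from convexifying all quadratic terms jointly and exactly over $B\cap K$. A bounding procedure $\beta$ is *admissible* if $\underline\beta\le\beta\le\overline\beta$ on every box.

The usual linear relaxation replaces the monomials of (1) by added variables. It then imposes $S$ and the secant and McCormick inequalities on the tightened ranges.

**Proposition 1.** *The linear relaxation is admissible. It remains so after adding any convex constraints on the coordinates and added variables that hold at all lifted points of $B\cap K$.*

*Proof.* The mean of the lifted point under any $\mu$ satisfies all these convex constraints. Thus $\beta\ge\underline\beta$.

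Let $X_i$ and $W_{ij}$ replace $x_i^2$ and $x_ix_j$, and let $\ell_i$ be the secant of $x_i^2$. Then
$$X_i+X_j-2W_{ij}\le\ell_i(x_i)+\ell_j(x_j)-2W_{ij}.$$
The right side is affine and equals $(x_i-x_j)^2$ at the four lifted corners of the range of $(x_i,x_j)$. The McCormick inequalities describe the convex hull of these corners [16]. So the left side is at most the maximum of $(x_i-x_j)^2$ over the range. The same holds for $y$, which gives $\beta\le\overline\beta$. □

This covers semidefinite constraints, Boolean quadric cuts and pairwise products of SBCs, as used in [5, 9].

### 2.3. Trees

Throughout, $0<\varepsilon\le1$ and $\delta=(1+\varepsilon)d_n$. An sBB tree has root $[0,1]^{2n}$. Each internal node is split into two closed boxes at an arbitrary value of one coordinate. A node is *pruned* if $\beta(B)\le\delta^2$.

We fix any admissible $\beta$ and let $T(S,\varepsilon)$ be the least number of leaves of a tree whose leaves are all pruned. This corresponds to an optimal incumbent. Lower bounds on $T$ apply to every incumbent. Upper bounds apply, with $\varepsilon/3$ in place of $\varepsilon$, to any incumbent within a factor $1+\varepsilon/2$ of $d_n$.

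A range reduction that uses the distance constraints to discard a prunable part of a box counts as a branching. Cuts that improve on $\underline\beta$ are outside the model. Logarithms are to base 2.

## 3. Nested SBCs

We define *blocks* of labels recursively. The block of depth $0$ is $\{1,\dots,n\}$. A nonempty block $I=\{a,\dots,b\}$ has *median* $m=\lfloor(a+b)/2\rfloor$. Its *halves* $I^-=\{a,\dots,m-1\}$ and $I^+=\{m+1,\dots,b\}$ are blocks of the next depth.

Blocks of even depth are *$x$-blocks*, and the others are *$y$-blocks*. The nested SBCs are

$$\begin{aligned}x_i\le x_m\le x_j&\qquad\forall i\in I^-,\ j\in I^+,\ I\text{ an $x$-block},\\ y_i\le y_m\le y_j&\qquad\forall i\in I^-,\ j\in I^+,\ I\text{ a $y$-block},\end{aligned}\tag{3}$$

where the inequalities for each half are imposed even if the other half is empty. For $n=7$ they read
$$x_1,x_2,x_3\le x_4\le x_5,x_6,x_7,\qquad y_1\le y_2\le y_3,\qquad y_5\le y_6\le y_7.$$

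The numbers $|I^\pm|+1$ are the floor and ceiling of $(|I|+1)/2$. Therefore a block of depth $j$ satisfies

$$\lfloor(n+1)/2^j\rfloor-1\le|I|\le n/2^j.\tag{4}$$

**Proposition 2.** *The nested system is sound and is equivalent to at most $4n$ comparisons. A configuration with distinct abscissae and distinct ordinates has exactly one relabelling satisfying it.*

*Proof.* Sort the points allotted to a block $I$ by the coordinate of $I$. Allot the first $|I^-|$ to $I^-$, the next one to the median, and the rest to $I^+$. Then recurse. Without ties, every step is forced.

For a label $i$, consider the $x$-blocks $I$ with $i\in I^-$. The median of the deepest one lies in the lower half of each of the others. By transitivity and induction on depth, it suffices to compare $i$ with that median. The same applies to upper halves and to $y$-blocks, leaving at most four comparisons per label. □

The strong system has the same uniqueness property. The two systems thus remove the same amount of symmetry, and both leave a polytope of volume $1/n!$.

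### 3.1. Halving the square with one branching

Under (3), a single branching on a median restricts half of its block, in either child.

**Lemma 1.** *Let $4^h\le n$. Under the nested SBCs there is a tree with $4^h$ leaves such that, at each leaf, all labels of some block of depth $2h$ are confined to one square of side $2^{-h}$.*

*Proof.* We attach to each node a block $I$ and a rectangle $Q$ to which its labels are confined. At the root these are $\{1,\dots,n\}$ and the unit square.

Suppose $I$ is an $x$-block with median $m$, and let $x=a$ bisect $Q$. Branch on $x_m$ at $a$. In the child $x_m\le a$, the labels of $I^-$ are confined to the left half of $Q$. In the child $x_m\ge a$, the labels of $I^+$ are confined to the right half.

Treat $y$-blocks in the same way, and stop at depth $2h$. By (4), every block that we split is nonempty. □

It remains to choose $h$ so that these squares are overfull. Let $h\ge0$ be the least integer with $2^{-h}\le16d_n/\varepsilon$, and put

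$$s=2^{-h},\qquad M=\lceil 3s/(\varepsilon d_n)\rceil,\qquad \eta=s/M,\qquad\lambda=\min\{1/\varepsilon,\sqrt n\}.$$

From (2) we obtain

$$s\le16\lambda d_n,\qquad n/4^h=O(\lambda^2),\qquad M\le49/\varepsilon^2,\qquad\eta\le\varepsilon d_n/3.\tag{5}$$

If $h\ge1$, minimality gives $2^{h+1}d_n<\varepsilon/4$, and hence $n/4^h>64$. In all cases $4^h\le n$.

Divide a square of side $s$ into $M^2$ closed *pixels* of side $\eta$. Two pixels, possibly equal, *conflict* if every point of one is within distance $\delta$ of every point of the other. A node is pruned as soon as two labels are confined to conflicting pixels.

**Lemma 2.** *In any list of $k\ge\lfloor(n+1)/4^h\rfloor-1$ pixels of a square of side $s$, two entries conflict.*

*Proof.* Let $\gamma$ be the least distance between the centres of two entries. We claim that $\gamma\le(1+\varepsilon/3)d_n$. This is clear if $\gamma=0$. It is also clear if $h=0$, since then $k\ge n$.

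Otherwise, take the square to be $[0,s]^2$ and add the points $(s+\gamma,0)$ and $(s+\gamma,\gamma)$ to the centres. Translate these $k+2$ points by $(s+2\gamma)(a,b)$ for all integers $0\le a,b<2^h$. This gives $4^h(k+2)\ge n$ points at mutual distance at least $\gamma$, in a square of side $1+2^{h+1}\gamma$. Therefore
$$\gamma\le(1+2^{h+1}\gamma)\,d_n\le d_n+\varepsilon\gamma/4.$$
The claim follows because $(1-\varepsilon/4)^{-1}\le1+\varepsilon/3$.

Points of the two closest pixels are thus within distance $\gamma+\sqrt2\,\eta<\delta$. □

The two lemmas already give linear trees by an explicit rule. At each leaf of Lemma 1, branch until every label of the attached block is confined to a pixel. All resulting nodes are pruned, and there are at most $nM^{O(\lambda^2)}$ of them. For fixed $\varepsilon$ this is $O(n)$.

### 3.2. Arbitrary accuracy

For small $\varepsilon$ the exponent $\lambda^2$ is of order $n$. We reduce it to $\lambda$ by locating only the points near certain separating lines. The labels of these points are not known in advance, but (3) lets us find them with few branchings.

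**Theorem 1.** *There is an absolute constant $c$ such that, for all $n\ge2$, all $0<\varepsilon\le1$ and every admissible bound,*
$$T(\mathrm{nested},\varepsilon)\le n\,(2/\varepsilon)^{c\min\{1/\varepsilon,\sqrt n\}}.$$

*Proof.* Fix a leaf of Lemma 1, with block $I_0$ and square $Q_0$. By (4) and (5), $k=|I_0|=O(\lambda^2)$. Extend the pixel grid of $Q_0$ to the plane. It suffices to construct a subtree with $M^{O(\lambda)}$ leaves, all pruned.

*Probes.* Some blocks will receive a *cell*, a rectangle made of pixels to which their labels are confined. The cell of $I_0$ is $Q_0$. A nonempty block is *open* if it has a cell and has not been probed.

To *probe* an open block $I$, branch on the coordinates of its median along the grid lines interior to its cell. This creates one node for each pixel of the cell, at which the median is confined to that pixel. A probe thus has at most $M^2$ outcomes.

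Suppose $I$ is an $x$-block with cell $[l,u]\times Y$, and the pixel has abscissae $[b,b+\eta]$. We give $I^-$ and $I^+$ the cells

$$[l,b+\eta]\times Y\qquad\text{and}\qquad[b,u]\times Y,\tag{6}$$

respectively. By (3), their labels are confined to these cells. The rule for $y$-blocks is symmetric. We stop as soon as the pixels of two probed medians conflict, since the node is then pruned.

*Stuck families.* Call a family $\mathcal F$ of open blocks *stuck* if probing all its members and all their nonempty descendants leads to a conflict, whatever the outcomes. Conflicts involving earlier probes are included. The order of probing is irrelevant, because a cell depends only on the outcomes for its ancestors.

The following facts are immediate.

1. The family $\{I_0\}$ is stuck, by (4) and Lemma 2.
2. A stuck family remains stuck when a member is probed and replaced by its nonempty halves.
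3. If the empty family is stuck, a conflict has already occurred.

*Cuts.* To *cut* a stuck family $\mathcal F$ along the line $x=a$, let $a^-\le a-\delta$ and $a^+\ge a+\delta$ be the nearest grid abscissae satisfying these inequalities. As long as the cell of some member meets the strip $a^-<x<a^+$, probe that member and replace it by its nonempty halves.

At the end, $\mathcal F=\mathcal F^-\cup\mathcal F^+$, with cells in $x\le a^-$ and in $x\ge a^+$ respectively. Pixels on opposite sides cannot conflict. If both subfamilies could be completed without conflict, their union could be too. So one of them is stuck, and we replace $\mathcal F$ by it. Horizontal cuts are defined likewise.

*Stages.* Start with $\mathcal F=\{I_0\}$. At the beginning of stage $t=0,1,\dots$ we maintain three properties:

- $\mathcal F$ is stuck;
- its members are contained in one block $I_t$, which is $t$ levels below $I_0$;
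- their cells lie in a square $Q_t$ of side $s/2^t$.

If $I_t$ is open, then $\mathcal F=\{I_t\}$, and we first probe it and replace it by its nonempty halves. Next we cut along the two midlines of $Q_t$. The remaining cells lie in one quadrant, which is $Q_{t+1}$.

Finally, suppose $I_t$ is an $x$-block whose median has a pixel with abscissae $[b,b+\eta]$. We cut along $x=b$. Here $a^-<b$ and $a^+>b+\eta$, so by (6) the members of $\mathcal F^-$ lie in $I_t^-$ and those of $\mathcal F^+$ lie in $I_t^+$. This determines $I_{t+1}$. For a $y$-block the cut is horizontal.

Since $|I_t|\le k/2^t$, a conflict occurs within $1+\log k$ stages.

*Counting probes.* Consider a vertical cut in stage $t$; horizontal cuts are symmetric. The cell of each probed block either lies in the closed strip $a^-\le x\le a^+$, or has $a^-$ or $a^+$ in the interior of its $x$-range.

In the first case, the pixel of the median lies in the intersection of the strip with $Q_t$. This intersection has width at most $2\delta+2\eta\le5d_n$ and height at most $s/2^t$. Apart from the last one, these pixels do not conflict. Their centres are therefore more than $\delta-\sqrt2\,\eta>d_n$ apart. By comparing areas, there are $O(1+\lambda/2^t)$ such probes.

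For the second case, fix a grid abscissa $a'$. It cannot be interior to both $x$-ranges in (6), since that would require $b<a'<b+\eta$. So the number of cells crossed by the line $x=a'$ can double only at $y$-blocks. At $j$ levels below $I_t$ there are at most $2^{\lceil j/2\rceil}$ such cells. Summing over $j\le\log|I_t|$ gives $O(\sqrt{|I_t|})=O(\lambda2^{-t/2})$ probes.

Summing over all stages, each path contains $O(\lambda+\log k)=O(\lambda)$ probes. The subtree therefore has $M^{O(\lambda)}$ leaves. The theorem follows from (5) and $4^h\le n$. □

The choice of a stuck side can be made constructively, by running the same procedure on both sides. A path contains at most $3(1+\log k)$ cuts, so this multiplies the bound on the work by $O(k^3)$.

### 3.2.1. Other containers and dimensions

Lemma 2 uses no knowledge of the optimal packing density. This lets the linear bound extend to settings where that density is unknown.

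Fix a norm on $\mathbb R^D$ and a compact set $A\subseteq[0,1]^D$ of volume $V>0$. Let $d_n(A)$ be the largest minimum distance of $n$ points of $A$. Define the nested SBCs by cycling through the $D$ coordinates.

**Theorem 2.** *Fix $D$, the norm, $A$ and $\varepsilon$. Suppose a node is pruned whenever $B\cap K$ is empty, some tightened range $R_i$ misses $A$, or two tightened ranges have maximum distance at most $(1+\varepsilon)d_n(A)$. Then the nested SBCs admit a tree with $O(n)$ leaves, all pruned.*

*Proof.* Write $d=d_n(A)$. By averaging over translations, a periodic set with $\nu$ points per unit volume has a translate with at least $\nu V$ points in $A$. Together with a volume comparison, this gives $d=\Theta(n^{-1/D})$.

Put $\rho=1+\varepsilon/2$ and choose $\theta<1$ with $\theta^3\rho^D>1$. For $0<\tau<1$ let
$$f(u)=\max\{\tau,\ \min\{1,\ 2-\operatorname{dist}(u,A)/\tau\}\}.$$
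The integral $Z$ of $f$ over the cube tends to $V$ as $\tau\to0$. Fix $\tau$ so that $Z\le V/\theta$.

Branch as in Lemma 1, but split each box $Q$ into two parts of equal $f$-mass. The ratio of the longer to the shorter part is at most
$$\kappa(Q)=\frac{\max_Qf}{\min_Qf}\le\min\Big\{\frac1\tau,\ 1+\frac{\operatorname{diam}Q}{\tau^2}\Big\}.$$
By the first estimate, diameters decrease geometrically with depth. By the second, the product of the $\kappa(Q)$ along any path is then bounded. Hence the boxes of depth $Dh$ have all sides $\Theta(2^{-h})$.

Let $k_0$ be a large constant, and choose $h$ with $k_0\le n/2^{Dh}<2^Dk_0$. There are at most $n$ nodes of depth $Dh$. At each of them, $k\ge n/2^{Dh}-2$ labels are confined to a box $Q$. Its sides $s_1,\dots,s_D$ are $\Theta(k_0^{1/D}d)$, with constants independent of $k_0$.

If $Q$ misses $A$, the node is pruned. Otherwise, for large $n$ we have $f=1$ on $Q$, so $\operatorname{vol}Q=Z2^{-Dh}$.

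We claim that any $k$ points of such a box include two within distance $\rho d$. Suppose not, and repeat the points with periods $s_a+cd$. Here the constant $c$ is chosen so that points in different copies are more than $\rho d$ apart. For $k_0$ large enough,
$$k\ge\theta n2^{-Dh}\qquad\text{and}\qquad\prod_a(s_a+cd)\le\operatorname{vol}(Q)/\theta.$$
The periodic set thus has density at least $\theta^3n/V$. After shrinking by the factor $\rho$, its density exceeds $n/V$ and its distances still exceed $d$. A translate has $n$ points in $A$, contradicting the definition of $d$.

Now divide $Q$ into a grid of $O(1)$ boxes of diameter at most $\varepsilon d/4$. Branch until each of the $k=O(1)$ labels is confined to one of them. By the claim, two of these boxes have maximum distance at most $\rho d+\varepsilon d/2=(1+\varepsilon)d$. All $O(1)$ resulting nodes are therefore pruned. □

## 4. Why no sound comparison system does better

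We return to the unit square. Comparisons are preserved when a nondecreasing map is applied to all abscissae, or to all ordinates. This alone forces linearly many leaves, even for the bound $\underline\beta$.

**Theorem 3.** *There is an absolute constant $c>0$ such that $T(S,\varepsilon)\ge cn$ for every sound comparison system $S$, every $0<\varepsilon\le1$ and every admissible bound.*

*Proof.* Let $q=\lceil\sqrt n\rceil$, and select $n$ of the points
$$\frac1{3q}\big(a+b\sqrt2,\ a-b\sqrt2+2q\big),\qquad a,b\in\{0,\dots,q-1\}.$$
They lie in the unit square. By soundness, we can label them $(u_i,v_i)$ so that $S$ holds. Since $|a^2-2b^2|\ge1$ for integers $(a,b)\ne(0,0)$, we have

$$|u_i-u_j|\,|v_i-v_j|\ge\frac1{9q^2}\ge\frac1{36n}\qquad(i\ne j).\tag{7}$$

Put $w=145n\delta^3$. For each $z\in(2w\mathbb Z)^2\cap[0,1]^2$, define a configuration $p^z\in K$ by
$$p_i^z=\tfrac12\big((u_i,v_i)+z\big).$$
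By (2), $w=O(n^{-1/2})$, so there are at least $(2w)^{-2}=\Omega(n)$ such configurations. Each belongs to some leaf. We show that a box $B$ containing two of them, $p^z$ and $p^{z'}$, is not pruned.

By symmetry, assume $z'_1\ge z_1+2w$. Then the range of $x_i$ in $B$ contains $[x_i^z,x_i^z+w]$. Choose $U$ uniformly in $[0,w)$. Round every abscissa of $p^z$ up to the set $U+w\mathbb Z$, and keep the ordinates. Rounding is nondecreasing, so the random configuration $p$ lies in $B\cap K$.

The variable $|x_i-x_j|$ is a multiple of $w$ and has mean $|u_i-u_j|/2$. Therefore
$$\mathbb E\|p_i-p_j\|^2\ge\frac{w|u_i-u_j|}2+\frac{(v_i-v_j)^2}4.$$
If $|v_i-v_j|>2\delta$, the second term exceeds $\delta^2$. Otherwise, by (7), the first term is at least $w/(144n\delta)>\delta^2$. Hence $\underline\beta(B)>\delta^2$. □

## 5. The weak, strong and mixed SBCs

### 5.1. Lower bounds

We embed a pigeonhole problem in $K$. A *slot system* with $m\ge1$ slots consists of the following data:

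- fixed positions for some of the labels;
- a partition of the other labels into *groups*;
- for each group and each slot $t\in\{1,\dots,m\}$, positions for the labels of that group.

Each map $\sigma$ from groups to slots, injective or not, defines a configuration $p^\sigma$. We require, for every $\sigma$, that:

1. $p^\sigma\in K$;
2. two labels whose groups have different slots are at least $2\delta$ apart;
3. two labels are more than $\delta$ apart if they share a group or if one of them is fixed.

**Lemma 3.** *If $S$ has a slot system with $m$ slots, then $T(S,\varepsilon)\ge2^{m-1}$.*

*Proof.* Call a box *$j$-good* if some $j$ groups can be assigned distinct slots so that the box contains every $p^\sigma$ that extends this assignment and sends the other groups to unused slots. The root is $0$-good.

A $j$-good box with $j\le m-2$ is not pruned. To see this, let the unassigned groups choose independently and uniformly between two unused slots. Any two groups then have different slots with probability at least $1/2$. By requirements 2 and 3, all expected squared distances exceed $\delta^2$.

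We show by induction on height that a $j$-good node with $j\le m-1$ has at least $2^{m-1-j}$ leaves in its subtree. This is trivial for $j=m-1$. For $j\le m-2$, the node is split on a coordinate of some label $i$.

If one child contains all the configurations $p^\sigma$ in question, it is $j$-good and induction applies. Otherwise, $i$ belongs to an unassigned group, and each side of the split contains its position for some unused slot. Assigning the group to the appropriate slot shows that each child is $(j+1)$-good. Induction now applies to both children. □

### 5.2. Upper bounds

**Lemma 4.** *Suppose the labels can be partitioned into $q$ chains, each sorted by $x$ under $S$. Then, for fixed $\varepsilon$,*
$$\log T(S,\varepsilon)=O\big(\sqrt n+q\log^2(2n/q)\big).$$

*Proof.* Suppose $m$ labels are confined to a rectangle with vertical midline $x=a$, and $m_j$ of them belong to chain $j$. In each chain, branch at $a$ on these labels in order, stopping at the first outcome $x_i\ge a$. Every one of the $m$ labels is then confined to a half of the rectangle. The number of outcomes is
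$$\prod_j(m_j+1)\le(1+m/q)^q.$$
In each outcome, retain $\lceil m/2\rceil$ labels confined to the same half. For a horizontal midline, branch on all $m$ ordinates instead, with $2^m$ outcomes.

With $h$ as in Sect. 3.1, perform $h$ vertical and then $h$ horizontal halvings. After $t$ steps, $\lceil n/2^t\rceil\le2n/2^t$ labels are retained. At the end, $\lceil n/4^h\rceil=O(1)$ labels are confined to a square of side $s$. By Lemma 2, confining them to pixels produces $O(1)$ nodes, all pruned. Thus
$$\log T\le\sum_{t\ge0}q\log\Big(1+\frac{2n}{2^tq}\Big)+\sum_{t\ge h}\frac{2n}{2^t}+O(1).$$
The first sum is $O(q\log^2(2n/q))$. The second equals $4ns=O(\sqrt n)$. □

### 5.3. The three classes

**Theorem 4.** *Fix $0<\varepsilon\le1/10$. For every admissible bound, as $n\to\infty$:*

1. *with no SBCs or with the weak SBCs, $\log T=\Theta(n)$;*
2. *with the strong SBCs, $\log T=\Theta(\sqrt n)$;*
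3. *with the mixed SBCs, uniformly in $2\le L\le n/2$,*
$$\Omega\big(\sqrt n+n/L\big)\le\log T\le O\big(\sqrt n+(n/L)\log^2L\big).$$

*Proof.* The upper bounds follow from Lemma 4 with $q=n$, $q=1$ and $q=\lceil n/L\rceil$, respectively.

For the lower bounds we construct slot systems and apply Lemma 3. Let $g=5/(4\sqrt n)$. Since $1.1\cdot2/\sqrt\pi<5/4$, (2) gives $\delta<g<1/10$ for large $n$. Let $\Gamma$ be a square grid of spacing $2g$ in $[0.9,1]\times[0,1]$, with at least $0.1/(2g)^2=0.016n$ points.

*No SBCs or weak SBCs.* Fix label 1 at the origin. Let each other label be a group, and let the slots be the points of $\Gamma$.

*Strong SBCs.* Let each label be a group, and let slot $t$ place label $i$ at $(i/n,\ 2g(t-1))$. There are $\lfloor1/(2g)\rfloor+1\ge0.4\sqrt n$ slots.

*Mixed SBCs.* A grid of spacing $g$ in $[0,0.8]\times[0,1]$ has at least $0.8/g^2=0.512n\ge\lceil n/2\rceil$ points for large $n$. Fix the leaders at distinct points of this grid, in nondecreasing order of ordinate. We complete the slot system in two ways.

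First, let each other label be a group, with slot $t$ at $(1,\ 2g(t-1))$. This gives at least $0.4\sqrt n$ slots.

Second, let the non-leaders of each run form a group. Take as slots $\lfloor|\Gamma|/(L-1)\rfloor$ disjoint subsets of $\Gamma$ of size $L-1$, provided this number is positive. A group occupies distinct points of its slot in nondecreasing order of abscissa.

In both constructions every run is sorted by $x$, whichever slots are chosen. The distance requirements follow from the grid spacings and from the gap of $0.1$ between leaders and slots. The larger of the two slot counts is $\Omega(\sqrt n+n/L)$. □

## 6. Conclusion

The amount of symmetry that a narrowing removes does not determine its effect on sBB. The strong and nested SBCs each keep exactly one labelling of a generic configuration. Yet at a small fixed gap their smallest trees have $2^{\Theta(\sqrt n)}$ and $\Theta(n)$ leaves. The nested system gains because one branching restricts many points, in both directions and at every scale. The mixed SBCs with $L=2$, which did best for $n\le9$ in [1], need $2^{\Theta(n)}$ leaves.

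Our constants are large and we report no computations, so the size at which the nested SBCs pay off in a solver remains to be measured. We also leave open whether the exponential dependence on $\min\{1/\varepsilon,\sqrt n\}$ in Theorem 1 is necessary.
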